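# Noncommutative Prefix Scans in Arbitrary Homomorphic Layouts: Asymptotically Tight Rotation Bounds at Vanishing Occupancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bkakria, Mbodj, Omar, and Yaich showed that the ordered prefixes of $N=2^m$ monoid elements in bit-reversed slots can be computed with $m$ cyclic rotations, and proposed extending their method to other layouts. We study arbitrary public layouts of $n$ inputs in $N$ slots. We use their circuit model, in which each slot of a vector holds one monoid element and the gates are selection, composition, and rotation. For $n\ge m^2$, all but a $2^{-n}$ fraction of layouts require $\log N+\log n-O(\log\log N)$ rotations, already for radix carry. When $n=o(N)$, every layout admits a scan over every monoid with $\log N+\log n+o(\log N)$ rotations.

The condition $n=o(N)$ is necessary. At every constant occupancy, the leading constant for almost all layouts exceeds $2$. For $n=N$ and large $m$, almost every layout requires more than $2.07m$ rotations, while $5m$ always suffice. When $n=N^{1-o(1)}$, even prefix OR and integer prefix sums require $(2-o(1))m$ rotations in almost every layout, in the same model.

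## 1 Introduction

**Packed scans and the choice of layout.** A packed ciphertext supports slotwise arithmetic, but its slots communicate through cyclic rotations. The cost of a prefix computation therefore depends on where its inputs are stored. In natural order, recursive doubling uses $m$ rotations on $N=2^m$ slots. Bkakria, Mbodj, Omar, and Yaich [BMOY26] attained the same optimal count in bit-reversed order by replicating every block aggregate throughout its block. They suggest other hierarchical layouts as an extension, and leave partially filled ciphertexts outside their main theorem. We ask what a scan costs when the layout has no structure at all.

**Motivating application: carry in an inherited layout.** Radix carry is a prefix computation over the noncommutative monoid of kill, propagate, and generate transitions. Suppose that earlier stages leave $n$ digits in arbitrary public slots and later stages expect the results there. One can permute the digits, scan them, and permute back. With Beneš networks this takes about $9m$ rotations. Even a permutation routine using $m$ rotations would give about $3m$ for $n=N^{1-o(1)}$.

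**The key idea: restore the layout during the scan.** A level of the replicated scan works with any offset of the correct $2$-adic valuation. The odd parts of the offsets are free. We choose them so that the same rotations also carry the results back to their original slots. Each prefix is split into a bounded number of factors, and each factor starts its return trip as soon as it has been computed.

**Main theorem.** Let $R^\star(L)$ be the least number of rotations in a scan that preserves the layout $L$ and is correct for every monoid. Logarithms are binary. In the model of Section 3.1, for $m^2\le n\le N$ and $m\to\infty$,
$$
\boxed{\;\max_L R^\star(L)=\log N+\log n+o(\log N)\quad\Longleftrightarrow\quad n=o(N).\;}
$$
The lower bounds hold for all but a $2^{-n}$ fraction of layouts. They apply even to circuits that compute only the total product in the carry monoid. For example, if $n=\lfloor N/\log\log N\rfloor$, both a typical layout and a worst layout cost $(2+o(1))m$, twice the bit-reversed cost.

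**Contributions.**

1. **A layout-dependent lower bound.** For $m\ge20$ and $n\ge m^2$, almost every layout needs more than $m+\log n-3\log m-14$ rotations (Theorem 1).
2. **A matching scan.** For $n=o(N)$, every layout can be scanned with $m+\log n+o(m)$ rotations (Theorem 6).
3. **A penalty at constant occupancy.** For fixed $\theta>0$, $n\ge\theta N$, and large $m$, almost every layout needs $(2+\eta(\theta))m$ rotations, where $\eta(\theta)>0$. For $n=N$, the cost of almost every layout lies between $2.07m$ and $5m$ (Theorems 2 and 3, Corollary 1).
4. **A bound for commutative scans.** For $n\ge4m^3\sqrt N$, almost every layout needs $2\log n-O(\log m)$ rotations over every commutative monoid that is not a torsion group (Theorem 4).

**Comparison with the closest lines of work.** The lower bound of [BMOY26] counts the displacements that can reach one output. It gives $\lceil\log n\rceil$ for every layout and so cannot distinguish layouts. Our bounds also use the fact that a rotation moves only one monoid element out of each slot. The standard general upper bound comes from Beneš routing [GHS12, HS14], which takes roughly $4m$ rotations per permutation; see the discussion in [MFG+24].

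**Scope and limitations.** The lower bounds concern monoid circuits and do not cover subtraction gates or arbitrary slot encodings. Some restriction is necessary: with unbounded tuples in each slot, $m$ rotations copy every input everywhere. The hard layouts are obtained by counting and are not explicit. The matching construction is asymptotic, with large constants and offsets that depend on the layout. As in [BMOY26], public masks are free. We do not determine the leading constant at constant occupancy.

**Organization.** Sections 2 and 3 give an overview and the model. Section 4 proves the lower bounds. Section 5 develops the routing used by the scan of Section 6. Sections 7 and 8 discuss related work and conclude.

## 2 Technical Overview

### 2.1 Why an unstructured layout costs more

Follow the inputs toward a slot that receives their total product. When about $\log n-2\log m$ rotations remain, the inputs occupy at most $n/m^2$ slots. Noncommutativity forces them to be grouped into few logical intervals, so this configuration has a short description. Each earlier rotation adds at most one bit per input to that description. A random layout needs about $m$ bits per input, so about $m$ earlier rotations are necessary.

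At constant occupancy, two inputs often cannot both move, because they would leave the same slot. Rotations then supply less than one bit per input on average.

### 2.2 Sharing rotations between scanning and routing

The construction spends about $m$ rotations placing replicated copies of the inputs in bit-reversed order. It then runs about $\log n$ aggregation levels, whose offsets have decreasing valuations.

Viewed backward in time, these offsets have increasing valuations. A packet leaving an output slot can use them to correct its address one bit at a time. An aggregate is replicated over a whole residue class, so the packet only has to reach that class. Reversing its route delivers the aggregate to the output.

### 2.3 Removing congestion

These routes may collide. Random odd parts bound the worst congestion by $2^{O(\sqrt m)}$. A further $\varepsilon m$ random offsets reduce it to a constant multiple of the occupancy. Finally, short permutations inside small cosets separate the remaining routes, at a cost that is a small fraction of $m$.

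## 3 Model and Preliminaries

### 3.1 Layouts and packed circuits

Slots are indexed by $G=\mathbb Z_N$, where $N=2^m$. A *layout* is an injection $L:\{0,\dots,n-1\}\to G$, and its *occupancy* is $n/N$. For a monoid $\mathcal M$ with operation $\diamond$ and identity $e$, the input vector holds $x_i$ at $L(i)$ and $e$ elsewhere.

Following [BMOY26, §3.2], a circuit is acyclic and data-independent. It may use public constants, copying, public slotwise selection, slotwise composition, and rotations
$$\rho_\delta(V)[p]=V[p-\delta].$$
Only rotations are counted. Any number of vectors may be retained.

An inclusive scan places $x_0\diamond\cdots\diamond x_i$ at $L(i)$. An exclusive scan omits the last factor, and yields an inclusive scan without further rotations. Let $R_{\mathcal M}(L)$ be the minimum rotation count of an inclusive scan over $\mathcal M$. Let $R^\star(L)\ge R_{\mathcal M}(L)$ be the minimum among circuits that use only the constant $e$ and are correct over every monoid.

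The *carry monoid* is $\mathcal C=\{\mathsf K,\mathsf P,\mathsf G\}$, with identity $\mathsf P$. A product equals its last factor different from $\mathsf P$, if there is one.

We write $\Sigma(\delta_1,\dots,\delta_t)$ for the set of subset sums of the offsets, and $\nu_2$ for the $2$-adic valuation.

### 3.2 Routes and schedules

Number the rotations in topological order and call them *rounds*. Time $t$ is the moment after round $t$. In round $t$, each slot $p$ has one outgoing *edge*, leading to $p+\delta_t$. A *route* is a sequence of slots with $p_t-p_{t-1}\in\{0,\delta_t\}$.

A *schedule* assigns routes to packets so that at most one packet leaves each slot in each round. Several packets may wait in one slot. A circuit executes a round by selecting the departing packets into one vector and rotating it. Reversing a schedule and negating its offsets gives another schedule.

### 3.3 Permutations inside cells

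For $0\le a\le m$, let $H_a=2^{m-a}G$. An *$a$-cell* is a coset of $H_a$, and has $2^a$ slots. The next lemma is the two-colouring argument for Beneš networks [Ben64], with a single slot acting as a switch.

**Lemma 1 (Cell permutations).** *Suppose each slot is the source of at most two packets and the destination of at most two packets. If each packet's source and destination lie in the same $a$-cell, there is a schedule with $2a$ rounds, all with offsets in $H_a$.*

*Proof.* The case $a=0$ is trivial. Otherwise put $\delta=2^{m-a}$ and colour each slot by bit $m-a$ of its address. Adding $\delta$ changes this colour.

Join two packets if they share a source or share a destination. This graph is a union of two matchings, so it has a proper two-colouring. Give the first and last rounds offset $\delta$. A packet moves in the first round exactly when its colour differs from that of its source. It moves in the last round exactly when its colour differs from that of its destination. No edge is used twice.

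After the first round, slot $p$ holds at most one packet from $p$ and one from $p-\delta$. Symmetrically, at most two packets must be in any slot before the last round. These two intermediate positions of a packet have the same colour, so they lie in one $(a-1)$-cell. Induction completes the schedule. ∎

**Corollary 1 (Bound at every occupancy).** *For $m\ge2$, every layout satisfies $R^\star(L)\le5m$.*

*Proof.* Use Lemma 1 with $a=m$ to reach bit-reversed order, padded with identities. Apply the $m$-rotation scan of [BMOY26, §5], and use Lemma 1 again. ∎

## 4 Lower Bounds

Fix a circuit and an output slot. Resolve all selections and unfold the computation into an ordered formula. Its leaves are inputs and constants, its binary nodes are compositions, and its unary nodes are labelled by edges. Nodes labelled by the same edge have identical subformulas. The path from a leaf to the root defines a route.

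### 4.1 Interval bundles

Suppose the output equals $x_0\diamond\cdots\diamond x_{n-1}$ over $\mathcal C$. Setting all inputs to $\mathsf P$ shows that every constant leaf is $\mathsf P$. Setting one input to $\mathsf G$ and the rest to $\mathsf P$ shows that every input occurs. Setting two inputs to $\mathsf K$ and $\mathsf G$ shows that their last occurrences appear in logical order.

Mark the last occurrence of each input. Let $\pi_t(i)$ be the position at time $t$ on the route of the marked occurrence of $x_i$. Thus $\pi_0=L$. The *time-$t$ bundle* of $i$ is the set of inputs whose routes use the last edge crossed by $i$ up to time $t$. If $i$ has not yet moved, its bundle is $\{i\}$.

**Lemma 2 (Bundle structure).** *In such a circuit with $R$ rounds:*

1. *The time-$t$ bundles partition the inputs into intervals, and the partitions coarsen as $t$ grows.*
2. *The members of a time-$t$ bundle move together in round $t$ and in all later rounds. At most one time-$t$ bundle crosses each edge of round $t$.*
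3. *There are at most $(t+1)2^{R-t}$ time-$t$ bundles.*

*Proof.* Two nodes with the same edge label have disjoint, identical subformulas, so the left one contains no marked leaf. The inputs using an edge are therefore the marked leaves below a single node. They form an interval and share the rest of their path to the root. This proves the first two statements.

At time $t$, every route lies in $p-\Sigma(\delta_{t+1},\dots,\delta_R)$, where $p$ is the output slot. Each of these at most $2^{R-t}$ slots holds at most one unmoved input and at most one bundle from each of the first $t$ rounds. ∎

### 4.2 Counting layouts

Let $m\ge20$, $n\ge m^2$, and $1/2\le h\le1$. Set
$$
\tau=\left\lfloor\frac{m-\log m-13}{h}\right\rfloor,\qquad
R=\tau+\left\lfloor\log\frac n{m^2}\right\rfloor\le3m .
$$
Call a layout *easy* if its total product over $\mathcal C$ can be computed with at most $R$ rotations. Fix one such circuit for each easy layout. By deleting zero rotations and appending unused ones, assume that it has exactly $R$ rounds, all with nonzero offsets. The *skeleton* of the layout consists of the offsets, the bundle partitions at all times, and $\pi_\tau$.

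**Lemma 3 (Counting criterion).** *Suppose each skeleton belongs to at most $2^{n+h\tau n}$ easy layouts. Then, for all but a $2^{-n}$ fraction of layouts, the total product over $\mathcal C$ requires more than*
$$
\frac{m-\log m-13}{h}+\log n-2\log m-1 \tag{1}
$$
*rotations.*

*Proof.* There are at most $N^{3m}\le2^{3n}$ offset sequences. The partitions are determined by the first time, if any, at which each pair $i,i+1$ shares a bundle. This gives at most $(4m)^n$ choices. By Lemma 2 there are at most $4n/m$ bundles at time $\tau$, so there are at most $2^{4n}$ choices for $\pi_\tau$. Hence there are at most $(512m)^n$ skeletons.

The number of layouts is at least $(N!)^{n/N}\ge(N/3)^n$. The fraction that are easy is therefore at most
$$\left(\frac{3\cdot1024\,m\,2^{h\tau}}N\right)^n\le(3/8)^n .$$
Every other layout needs at least $R+1$ rotations, which exceeds (1). ∎

**Theorem 1 (General lower bound).** *Let $m\ge20$ and $n\ge m^2$. All but a $2^{-n}$ fraction of layouts satisfy*
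$$R_{\mathcal C}(L)>m+\log n-3\log m-14 .$$

*Proof.* Given the skeleton, the layout is determined by whether each input moves in each of the first $\tau$ rounds. Apply Lemma 3 with $h=1$. ∎

### 4.3 The penalty at constant occupancy

**Theorem 2 (Constant occupancy).** *For every $\theta\in(0,1]$ there is $\eta>0$ with the following property. If $m$ is sufficiently large and $n\ge\theta N$, then all but a $2^{-n}$ fraction of layouts satisfy $R_{\mathcal C}(L)>(2+\eta)m$.*

*Proof.* Fix an integer $j$ with $2^{j-1}\ge4/\theta$, and put $\eta=4^{-j}/(8j)$ and $h=1-\eta$. Fix a skeleton. Divide the first $\tau$ rounds into blocks of length $j$ and one shorter remainder. We reconstruct positions backward, one block at a time.

Consider rounds $t+1,\dots,t+j$, with $\pi_{t+j}$ given. There are always at most $2^{jn}$ possibilities for $\pi_t$. We claim that there are at most
$$2^{jn}(1-4^{-j})^{n/8} \tag{2}$$
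in each of the following cases.

*There are at most $n/2$ bundles at time $t$.* Each moves as a unit, giving at most $2^{jn/2}$ possibilities.

*The subset sums of the block's offsets are not distinct.* There are at most $(2^j-1)^n$ possibilities.

*The subset sums are distinct, and there are more than $n/2$ bundles at time $t+j$.* Choose one input from each of these bundles. For a chosen input $i$, put
$$Q_i=\pi_{t+j}(i)-\Sigma(\delta_{t+2},\dots,\delta_{t+j}).$$
Take a maximal matching among pairs of chosen inputs whose sets intersect. The unmatched inputs have disjoint sets of size $2^{j-1}$, so there are at most $n/4$ of them. The matching therefore has at least $n/8$ pairs.

For a matched pair $i,i'$, choose $p\in Q_i\cap Q_{i'}$. One of the pair's $4^j$ move patterns has both inputs enter $p$ in round $t+1$. That pattern is impossible, since it would put them in one bundle. The pairs are disjoint, so (2) follows.

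The number of bundles never increases with time. Thus at most one full block falls outside these cases, and (2) applies to at least $\tau/j-2$ blocks. Since $1-4^{-j}\le2^{-4^{-j}}$, the skeleton belongs to at most $2^{n+(1-\eta)\tau n}$ layouts. Lemma 3 applies, and $1/h>1+\eta$. ∎

At full occupancy, a weighted count gives a better constant.

**Theorem 3 (Full occupancy).** *If $n=N$ and $m$ is sufficiently large, all but a $2^{-N}$ fraction of layouts satisfy $R_{\mathcal C}(L)>2.07m$.*

*Proof.* Take $h=0.929$ and fix a skeleton. Let $\Psi(\pi)=(100/81)^{|\operatorname{im}\pi|}$. We show that, given $\pi_t$, the possible predecessors satisfy
$$\sum_{\pi_{t-1}}\Psi(\pi_{t-1})\le1.903^N\,\Psi(\pi_t). \tag{3}$$

Let slot $p$ hold $k_p$ time-$t$ bundles. Put $\sigma_p=1$ if one of them arrived in round $t$, and $\sigma_p=0$ otherwise. Given $\sigma_p$, there are $k_p^{\sigma_p}$ choices at $p$, where $0^0=1$. Before the round, slot $p$ held $k_p-\sigma_p+\sigma_{p+\delta_t}$ of the time-$t$ bundles.

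Define $w(0)=1$ and $w(k)=(9/10)^{k-2}$ for $k\ge1$. Then $\prod_pw(k_p)=(9/10)^{\sum_p k_p}\Psi(\pi_t)$, and undoing the round preserves $\sum_pk_p$. Consequently the left side of (3), divided by $\Psi(\pi_t)$, is at most
$$
\sum_{\sigma\in\{0,1\}^G}\ \prod_pW_{k_p}(\sigma_{p+\delta_t},\sigma_p),
\qquad
W_k(\sigma',\sigma)=k^\sigma\,\frac{w(k-\sigma+\sigma')}{w(k)}, \tag{4}
$$
where entries with $k=0$ and $\sigma=1$ are zero. Explicitly,
$$
W_0=\begin{pmatrix}1&0\\10/9&0\end{pmatrix},\quad
W_1=\begin{pmatrix}1&9/10\\9/10&1\end{pmatrix},\quad
W_k=\begin{pmatrix}1&10k/9\\9/10&k\end{pmatrix}\quad(k\ge2).
$$
Divide $W_k$ by $(10/9)\cdot1.71^k$. The resulting matrices have row sums at most $1$. This is immediate for $k\le1$, and follows from $k+0.9\le1.71^k$ for $k\ge2$. Their determinants are $1/19$ for $k=1$ and zero otherwise. Since $\sum_pk_p\le N$, the divisors have product at most $1.9^N$.

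Expression (4) is a product of traces, one for each cycle of $p\mapsto p+\delta_t$. A nonnegative $2\times2$ matrix $P$ with row sums at most $1$ satisfies $\det(I-P)\ge0$, that is, $\operatorname{tr}P\le1+\det P$. Every cycle has length at least two, so each normalized trace is at most $1+19^{-2}$. There are at most $N/2$ cycles, and $1.9\sqrt{362/361}<1.903$. This proves (3).

Iterate (3) and use $1\le\Psi\le2^N$. The skeleton belongs to at most $2^N1.903^{\tau N}\le2^{N+h\tau N}$ layouts. Lemma 3 applies, and $1/h>1.076$. ∎

### 4.4 Commutative scans

In a commutative monoid, the total product costs at most $m$ rotations in every layout. A larger lower bound must therefore use many outputs.

**Theorem 4 (Commutative lower bound).** *Let $\mathcal M$ be a commutative monoid with an element $a$ such that $a^j\ne e$ for all $j\ge1$. If $n\ge4m^3\sqrt N$, then all but a $2^{-m^2}$ fraction of layouts satisfy*
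$$R_{\mathcal M}(L)>2\log n-12\log m-10 .$$

*Proof.* Put $k=\lceil3m^6N/n\rceil$ and $d=\lfloor\log(N/(4k))\rfloor$. Then $k\le4m^6N/n\le n/4$, so $0\le d\le m-2$ and $d>\log n-6\log m-5$.

A *cube* is a translate of the subset-sum set of $d$ offsets. There are at most $N^{m-1}$ cubes. There are at most $Nk^{m^2}$ sets of $m^2$ indices with diameter at most $k$. The probability that a uniform layout maps some such set into some cube is at most
$$N^m\,(k2^d/N)^{m^2}\le2^{-m^2}.$$
Fix a layout for which this does not happen. Suppose it has a scan with at most $2d$ rounds, padded to exactly $2d$.

Setting all inputs to $e$ shows that the constants in each output formula multiply to $e$. Setting only $x_i$ to $a$ then shows that $x_i$ occurs in output $o$ exactly when $i\le o$. For each pair $(i,o)$ with $0<o-i\le k$, choose one occurrence and take its route. There are at least $nk/2>m^6N$ such pairs.

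If the routes of $(i,o)$ and $(i',o')$ share an edge, then $x_i$ occurs in output $o'$ and $x_{i'}$ occurs in output $o$. Hence $i\le o'$ and $i'\le o$, which gives $|i-i'|\le k$ and $|o-o'|\le k$.

The sources of the routes through an edge of the first $d$ rounds lie in a cube. That edge therefore serves fewer than $m^2$ values of $i$. Likewise, an edge of the last $d$ rounds serves fewer than $m^2$ values of $o$.

Classify each route by its slot at time $d$, the round of its last move up to that time, and the round of its first later move. Either move may be absent, in which case the slot determines the corresponding endpoint. There are at most $N(d+1)^2\le Nm^2$ classes, each containing at most $m^4$ pairs. This contradicts the number of pairs. ∎

## 5 Routing to Residue Classes

This section proves the routing statement used in both phases of the scan.

**Theorem 5 (Routing along a two-adic basis).** *For every integer $J\ge1$ and every $\varepsilon\in(0,1)$, there is $\theta\in(0,1)$ such that the following holds for all sufficiently large $m$. Let $2^r\le\theta N$. Consider packets with pairwise distinct targets in $\mathbb Z_{2^r}$, at most $J$ of which start in any slot. There is a schedule with at most $r+\varepsilon m$ rounds such that:*

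1. *It contains $r$ designated **main rounds**, whose offsets have valuations $0,1,\dots,r-1$ in this order.*
2. *At all times after the main round of valuation $t$, every packet's position is congruent to its target modulo $2^{t+1}$.*

### 5.1 Choosing the odd parts

Let $\nu_2(\delta_j)=j$ for $0\le j<r$, and write $S_t=\Sigma(\delta_0,\dots,\delta_{t-1})$. This set contains exactly one element of each residue class modulo $2^t$ [BMOY26, §4.3]. The *greedy route* toward $z$ uses $\delta_j$ exactly when its current position differs from $z$ modulo $2^{j+1}$. After $t$ steps it agrees with $z$ modulo $2^t$.

Put $\mu=2^{3\sqrt m+3}$.

**Lemma 4 (Peak congestion).** *Let $r\le m$. For $0\le t\le r$ and $y\in\mathbb Z_{2^t}$, let $U_{t,y}\subseteq G$ have size at most $N/2^t$. The offsets can be chosen so that, for all $t$, $y$, and $p\in G$,*
$$f_{t,y}(p):=|U_{t,y}\cap(p-S_t)|\le\mu .$$

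*Proof.* Choose the $\delta_j$ independently, each uniformly among the $N/2^{j+1}$ elements of valuation $j$. Fix $t$, $y$, and $z\in\mathbb Z_{2^t}$. Run $t$ greedy steps toward $z$ from every point of $U_{t,y}$. If $p\equiv z\pmod{2^t}$, exactly $f_{t,y}(p)$ routes end at $p$.

Routes that meet stay together. Say that a route *merges* in step $j$ if it meets a route that was elsewhere before that step. At most two previous positions are merged into one. Thus, if more than $2^{q-1}$ routes end together, their binary merge tree contains a route that merges in at least $q$ steps.

Fix one route and condition on $\delta_0,\dots,\delta_{j-1}$. This determines all current positions and all decisions for step $j$. Merging with a specified other route requires exactly one of the two to move, and determines $\delta_j$. The conditional probability of a merge is therefore at most
$$|U_{t,y}|\,2^{j+1}/N\le2^{-(t-1-j)} .$$
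The probability of at least $q$ merges is at most
$$
\sum_{0\le d_0<\dots<d_{q-1}}2^{-(d_0+\dots+d_{q-1})}
\le\prod_{i=0}^{q-1}2^{1-i}=2^{-q(q-3)/2}.
$$
For $q=\lceil3\sqrt m\rceil+3$ this is less than $N^{-4}$. There are at most $(m+1)N^2\le N^3$ choices of $t$, $y$, $z$, and the starting point. A union bound finishes the proof, since $2^{q-1}\le\mu$. ∎

### 5.2 Spreading the load

Precede the greedy steps by $s$ *mixing rounds*, with offsets $\gamma_1,\dots,\gamma_s$. Each packet decides its mixing moves by fair coins and then follows the greedy route toward its target.

**Lemma 5 (Expected congestion).** *Consider packets as in Theorem 5, for any $\theta\in(0,1)$ with $2^r\le\theta N$. Let $s$ be even, with $\mu\le\theta2^{s/2}$. There are offsets for which the expected number of packets in each slot, at each time from $s$ to $s+r$, is at most $2J\theta\,2^{6m/s}$.*

*Proof.* Let $U_{t,y}$ be the set of sources of packets whose targets are congruent to $y$ modulo $2^t$. The targets are distinct, so $|U_{t,y}|\le\theta N/2^t$. Fix the $\delta_j$ by Lemma 4. Each $f_{t,y}$ has maximum at most $\mu$ and mean at most $\theta$.

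Fix $t$ and $p$, and put $f=f_{t,\,p\bmod2^t}$. The expected load of $p$ at time $s+t$ is at most $J2^{-s}X$, where
$$X=\sum_{\omega\in\{0,1\}^s}f(p-\omega\cdot\gamma).$$
Choose $\gamma$ uniformly from $G^s$. For vectors $\omega$ that are linearly independent modulo $2$, the values $\omega\cdot\gamma$ are independent and uniform.

Put $q=s/2$ and expand $X^q$ as a sum over sequences $\omega_1,\dots,\omega_q$. A vector in the mod-$2$ span of its predecessors has at most $2^q$ choices, and we bound its factor by $\mu$. Each remaining vector has at most $2^s$ choices, and the remaining factors are independent with means at most $\theta$. Hence
$$\mathbb E X^q\le(2^s\theta+2^q\mu)^q\le(2^{s+1}\theta)^q .$$
By Markov's inequality, $X$ exceeds $2^{3m/q}\,2^{s+1}\theta$ with probability at most $N^{-3}$. Take a union bound over $t$ and $p$. ∎

### 5.3 From expected loads to schedules

We use the following form of Beck–Fiala rounding [BF81, KLR+87].

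**Lemma 6 (Rounding).** *Suppose each packet has a probability distribution on finitely many options, each of which uses at most $\Delta$ resources. One can choose an option for each packet so that the load of every resource is at most its expected load plus $2\Delta$.*

*Proof.* Treat the probabilities as variables, and suppose $F>0$ of them are fractional. Impose the sum constraint of each packet that has a fractional variable. There are at most $F/2$ such packets. Also fix the load of each resource used by more than $2\Delta$ fractional options. There are fewer than $F/2$ such resources.

These constraints leave a nonzero direction in the fractional variables. Move along it until another variable becomes $0$ or $1$, and repeat. A resource's load changes only after at most $2\Delta$ of its options remain fractional. ∎

Set $a_k=2k+6$.

**Lemma 7 (Scheduling through cells).** *Let $0\le\kappa\le k$ be integers with $a_k\le m$, and put $\lambda_k=2^{-\kappa-2}+2^{-k-2}$. Suppose each packet is assigned a route for a common sequence of at most $2^k$ offsets. Assume that:*

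- *at each time, every $a_k$-cell contains at most $\lambda_k2^{a_k}$ routes;*
- *the packets start in distinct slots, each in the $a_k$-cell where its route starts.*

*Then inserting at most $8(\kappa+4)2^{k-\kappa}$ rounds with offsets in $H_{a_k}$ gives a schedule in which every packet stays in the $a_k$-cell of its route. The packets end in distinct slots.*

*Proof.* We use induction on $k$. For $k=\kappa$, process the packets one at a time, translating each entire route by an element of $H_{a_k}$. At each of at most $2^{\kappa+1}$ times, the earlier routes forbid fewer than $2^{-\kappa-1}2^{a_k}$ translations. Some translation therefore avoids all earlier routes at all times. Move the packets to the starts of the translated routes by Lemma 1, and follow those routes.

For $k>\kappa$, translate each route by a uniform element of $H_{a_k}$. Apply Lemma 6, taking as resources the pairs consisting of a time and an $a_{k-1}$-cell. Here $\Delta\le2^{k+1}$. We obtain translations for which each such cell has load at most
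$$\lambda_k2^{a_{k-1}}+2^{k+2}=\lambda_{k-1}2^{a_{k-1}} .$$
Since $\lambda_{k-1}\le1$, Lemma 1 moves the packets to distinct slots of their new starting cells in $2a_k$ rounds. Split the offsets into two consecutive parts of length at most $2^{k-1}$, and apply the induction hypothesis to each in turn.

The number of inserted rounds is at most
$$
\sum_{i=\kappa}^k2^{k-i}\cdot2a_i
\le2^k\sum_{i\ge\kappa}(4i+12)2^{-i}
=8(\kappa+4)2^{k-\kappa}.\qquad∎
$$

### 5.4 Proof of Theorem 5

Choose an integer $\kappa\ge0$ with $16(\kappa+4)2^{-\kappa}\le\varepsilon/3$, and put $s=2\lfloor\varepsilon m/(4000J)\rfloor$. For large $m$ we have $m/s\le4000J/\varepsilon$. Choose $\theta$ so that
$$2J\theta\,2^{24000J/\varepsilon}\le2^{-\kappa-3}.$$
For large $m$, Lemma 5 applies and bounds the expected slot loads from time $s$ onward by $2^{-\kappa-3}$. Put
$$k=\lceil\log m\rceil,\qquad k'=\lceil\log s\rceil,\qquad a=a_k,\qquad a'=a_{k'} .$$
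For large $m$, we have $\kappa\le k$ and $a'\le a\le m$.

*Choosing the routes.* Give the packets at each source distinct numbers in $\{1,\dots,J\}$. A packet's *colour* consists of its number and an independent uniform element of $\{1,\dots,8\}$. Each colour initially has expected load at most $1/8$ per slot. A mixing round averages loads, so this bound holds through time $s$.

Apply Lemma 6 to the joint choice of coins and colour, with two kinds of resources:

- triples consisting of a colour, a time at most $s$, and an $a'$-cell;
- pairs consisting of a time at least $s$ and an $a$-cell.

Each option uses $s+r+2\le2m$ resources. We have $2^{a'}\ge64s^2$ and $2^a\ge64m^2$. For large $m$, the resulting loads are therefore at most $2^{a'}/4$ and $2^{a-\kappa-2}$, respectively.

*Mixing rounds.* Treat the $8J$ colours one after another. Packets of one colour start in distinct slots. Lemma 7, with parameters $0$ and $k'$, carries out their mixing phase in at most $s+32\cdot2^{k'}\le65s$ rounds.

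Every packet is now in the $a$-cell of its route, and no such cell holds more than $2^a$ packets. Assign distinct slots within these cells to all packets. Reaching them takes one application of Lemma 1 per colour.

*Main rounds.* Put $r'=\min(r,m-a)$. Apply Lemma 7, with parameters $\kappa$ and $k$, to $\delta_0,\dots,\delta_{r'-1}$. This inserts at most $\varepsilon m/3$ rounds. Each packet agrees with its greedy route modulo $2^{m-a}$, so the required congruences hold.

If $r>r'$, regard the targets as distinct slots in $\{0,\dots,2^r-1\}$. Each packet is already in the $a$-cell of its target. Move it to its target by Lemma 1, and append main rounds of valuations $r',\dots,r-1$ in which no packet moves.

The total number of rounds is at most
$$r+8J(65s+2a)+\varepsilon m/3+2a .$$
Since $520Js\le0.26\,\varepsilon m$ and $a=O(\log m)$, this is at most $r+\varepsilon m$ for large $m$. ∎

## 6 A Replicated Scan for Arbitrary Layouts

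Fix $\varepsilon\in(0,1)$ and a power of two $J=2^g\ge8/\varepsilon$. Let $\ell=Jb$ be the least positive multiple of $J$ with $2^\ell\ge n$. Put $x_i=e$ for $n\le i<2^\ell$, and set
$$c=b+g,\qquad r=\ell+g .$$
Then $2^r\le J2^Jn$. We assume that $n/N$ is small enough, and $m$ large enough, for Theorem 5 to apply with parameters $J$ and $\varepsilon/4$. Both thresholds depend only on $\varepsilon$.

### 6.1 Replicated prefix factors

Write $i=\sum_{j<J}v_j(i)2^{jb}$ in radix $2^b$, and put $u(i)=\lfloor i/2^b\rfloor$. Give slot $p$ the *label* $(v,j,u)$ determined by
$$
p\equiv v+2^bj+2^c\operatorname{rev}_{\ell-b}(u)\pmod{2^r},
\qquad 0\le v<2^b,\quad 0\le j<J,\quad 0\le u<2^{\ell-b}.
$$
Here $\operatorname{rev}_{\ell-b}$ reverses $\ell-b$ bits. The slots with second coordinate $j$ form *track $j$*. For $0\le d\le\ell-b$, specifying $p$ modulo $2^{r-d}$ is equivalent to specifying $(v,j,\lfloor u/2^d\rfloor)$.

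Let $A^{(d)}(v,j,u)$ be the product, in increasing index order, of all $x_i$ satisfying
$$\lfloor u(i)/2^d\rfloor=\lfloor u/2^d\rfloor\qquad\text{and}\qquad v_j(i)<v .$$
As a function of the slot, this value is constant on residue classes modulo $2^{r-d}$.

Put $V_j(i)=A^{(jb)}(v_j(i),j,u(i))$. It is the product over the indices that agree with $i$ above digit $j$ and are smaller in digit $j$. Therefore
$$x_0\diamond\cdots\diamond x_{i-1}=V_{J-1}(i)\diamond\cdots\diamond V_0(i). \tag{5}$$

The next lemma is the sibling-copy argument of [BMOY26, §5.2], with an arbitrary odd part in the offset.

**Lemma 8 (Sibling copies).** *Let $d<\ell-b$, and suppose every slot of track $j$ holds its value of $A^{(d)}$. One rotation by any offset of valuation $r-1-d$, followed by one composition, produces $A^{(d+1)}$ on that track. Only edges inside the track are used.*

*Proof.* The offset flips address bit $r-1-d$ and preserves all lower bits. Since $r-1-d\ge c$, it preserves $v$ and $j$. It also preserves $\lfloor u/2^{d+1}\rfloor$ and flips bit $d$ of $u$. Each slot therefore receives the product for the sibling block. Public selection on bit $d$ of $u$ puts the two operands in logical order. ∎

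### 6.2 Construction

**Step 1: gather and replicate.** Use Theorem 5 to send each $x_i$, for $i<n$, to a slot labelled $(v_0(i),0,u(i))$. Rotations by $2^r,\dots,2^{m-1}$, with public selections, copy it to every slot with that label. Fill all other slots with $e$.

**Step 2: initialize the tracks.** In each aligned segment of $2^c$ consecutive slots, compute the exclusive prefixes and the segment total by the standard hypercube scan. Level $d$ of that scan exchanges aggregates between addresses differing in bit $d$, using the two offsets $\pm2^d$.

On track $0$, the exclusive prefix is $A^{(0)}$. On a track $j\ge1$, the digit $v_j(i)$ is determined by $u(i)$. There $A^{(0)}$ is either the segment total or $e$, according to a public condition.

**Step 3: plan the return routes.** For each $i<n$ and $j<J$, create an empty packet $(i,j)$ with source $L(i)$. Its target is the label
$$\Bigl(v_j(i),\ j,\ 2^{jb}\lfloor i/2^{(j+1)b}\rfloor+(i\bmod2^{jb})\Bigr). \tag{6}$$
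The last coordinate is $i$ with digit $j$ deleted, so the targets are distinct. Take the schedule supplied by Theorem 5. This step is public preprocessing and uses no gates.

**Step 4: aggregate and return.** Execute that schedule backward. Call its main round of valuation $r-1-d$ *level $d$*. Track $j$ uses levels $0,\dots,jb-1$ to apply Lemma 8, and then stops.

At that moment, each packet $(i,j)$ is loaded with the value of $A^{(jb)}$ in its current slot. For $j=0$, loading takes place at the start of the step. Empty packets are not transmitted. When all packets have reached their sources, evaluate (5) slotwise.

### 6.3 Correctness and optimality

**Theorem 6 (Scan in an arbitrary layout).** *For every $\varepsilon\in(0,1)$ there are $\theta_0>0$ and $m_0$ with the following property. If $m\ge m_0$ and $n\le\theta_0N$, every layout admits inclusive and exclusive scans, correct over every monoid, with at most*
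$$m+\log n+\varepsilon m$$
*rotations.*

*Proof.* We first check that aggregation and packet transport never need the same edge. Aggregation takes place only at levels $d<\ell-b$, on tracks with $jb>d$. At such a level, Theorem 5 places every packet in its target class modulo $2^{r-1-d}$, both before and after the round. Since $r-1-d\ge c$, packet $(i,j)$ lies on track $j$. It is loaded only if $jb\le d$, and in that case its track has stopped. The two tasks can therefore share one rotated vector.

When packet $(i,j)$ is loaded, exactly $jb$ main rounds have been reversed. By Theorem 5, its position agrees with target (6) modulo $2^{r-jb}$. Its slot thus has a label $(v_j(i),j,u)$ with
$$\lfloor u/2^{jb}\rfloor=\lfloor i/2^{(j+1)b}\rfloor .$$
By Lemma 8, that slot holds $V_j(i)$. The packet delivers this value to $L(i)$, and (5) gives the exclusive prefix. One further composition gives the inclusive prefix.

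Step 1 uses at most $m+\varepsilon m/4$ rotations. Step 2 uses $2c\le\varepsilon m/4+2g$. Step 4 uses at most $r+\varepsilon m/4$, where $r\le\log n+J+g$. The sum is at most $m+\log n+\varepsilon m$ for large $m$. ∎

**Corollary 2 (Occupancy threshold).** *Let $n=n(m)$ satisfy $m^2\le n\le N$. Then*
$$\max_LR^\star(L)=m+\log n+o(m)$$
*if and only if $n=o(N)$. In that case the same estimate holds for all but a $2^{-n}$ fraction of layouts. Both statements also hold with $R_{\mathcal C}$ in place of $R^\star$.*

*Proof.* If $n=o(N)$, combine Theorems 1 and 6. Otherwise $n\ge\theta N$ for some $\theta>0$ and infinitely many $m$. For all large such $m$, Theorem 2 gives layouts whose cost exceeds $m+\log n+\eta m$. ∎

## 7 Related Work

### 7.1 Prefix computation

Classical prefix networks are measured by size and depth [LF80]. Träff [Trä26] studies scans with circulant communication when the processors are in logical order. Our circuit model, replicated aggregates, and two-adic bases come from [BMOY26]. Decomposition (5) is a large-radix form of the one behind Fenwick trees [Fen94]. Theorem 4 relies on the absence of cancellation, as do semigroup lower bounds for partial sums [Yao85].

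### 7.2 Homomorphic permutations

Gentry, Halevi, and Smart [GHS12] introduced Beneš routing for packed ciphertexts, and Halevi and Shoup [HS14] developed it for HElib. Ma et al. [MFG+24] give further decompositions for structured permutations and for small key sets. These methods treat permutation as a separate operation. Theorem 6 uses the same rotations for restoration and aggregation.

### 7.3 Packet routing and hashing

The mixing rounds are a shortened form of the random first phase of Valiant and Brebner [VB81]. Lemma 4 is analogous to the early maximum-load bounds for linear hashing discussed in [ADM+99]. Karp et al. [KLR+87] applied rounding of the kind in Lemma 6 to routes. Refining a schedule over successively shorter time intervals follows an idea of Leighton, Maggs, and Rao [LMR94]. Our setting additionally requires one common displacement per round and control of the leading constant.

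## 8 Conclusion

In the monoid-circuit model, the $m$-rotation bound of [BMOY26] extends to almost no layout of a full ciphertext. Their replication method nevertheless leads to an asymptotically optimal scan for unstructured layouts when $m^2\le n=o(N)$. In that range, the worst-case and typical costs are both $\log N+\log n+o(\log N)$.

Two questions remain. The leading constant at full occupancy is known only to lie between $2.07$ and $5$. It would also be useful to exhibit an explicit layout that requires $(2-o(1))m$ rotations.
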